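\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}

\title{A Deterministic $1.734$-Approximation for\\ Multi-Robot Coverage on Metric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the placement of $m$ robots on the vertices of a weighted metric graph so as to minimize the expected distance from an event to the nearest robot. Sadeghi, Asghar and Smith gave a distributed algorithm with factor $5+\varepsilon$. The best known polynomial-time factor, even with central computation, is $1+2/\mathrm e+\varepsilon$, where $1+2/\mathrm e\approx1.7358$. We give a deterministic algorithm with factor $1.734$. Its running time is polynomial in the input size and in the inverse of the smallest positive vertex weight. It uses the fact that a robot may stand at any event location; without this, no factor below $1+2/\mathrm e$ is possible unless $\mathrm P=\mathrm{NP}$. A team can run the algorithm over any connected communication graph, including the conventional graph of Voronoi neighbours, with one robot collecting the instance and computing. For sub-additive sensing functions the factor carries over to non-convex continuous environments, up to an additive sampling error.
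\end{abstract}

\section{Introduction}

In coverage control, a team of robots positions itself so that events, drawn from a spatial distribution, occur close to some robot. The control law of Cort\'es \emph{et al.}~\cite{cortes} and its extensions to non-convex and discrete environments~\cite{breitenmoser,durham,yun} converge to locally optimal configurations. Sadeghi, Asghar and Smith~\cite{sas} obtained a global guarantee. For sub-additive sensing they reduce the problem to a metric graph, and they implement the single-swap local search of Arya \emph{et al.}~\cite{arya} by messages relayed through the team. This gives factor $5+\varepsilon$ with twice the conventional communication range.

The graph problem is $k$-median with $k=m$. For the version with a prescribed set of candidate sites, Cohen-Addad \emph{et al.}~\cite{cglss} and Byrka \emph{et al.}~\cite{byrka} obtained factor $2+\varepsilon$. Building on the iterative rounding of~\cite{byrka}, a recent preprint of OpenAI~\cite{openai} reaches $1+2/\mathrm e+\varepsilon$, which is optimal for that version unless $\mathrm P=\mathrm{NP}$. Hajiaghayi, Mahdian and Mirrokni~\cite{hmm} give a sequential form of this rounding for facility location.

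In coverage every vertex is a candidate site, and that lower bound does not apply. For this version Anand and Lee~\cite{al} give factor $1.546$ in time exponential in the number of centres, by sometimes opening a client in place of a facility. They also prove hardness $1.416$ under the Unique Games Conjecture, and they point to a polynomial-time factor below $1+2/\mathrm e$ as an open problem.

\emph{Contributions:} We give a deterministic $1.734$-approximation on all metric graphs, with running time polynomial in the input size and the inverse of the smallest positive weight (Theorem~\ref{thm:main}). We derive a corresponding bound for continuous environments with sub-additive sensing (Corollary~\ref{cor:cont}). The new step is in Sections~\ref{sec:clients} and~\ref{sec:one}. If no client location is worth opening, then the fractional assignments of different clients overlap substantially, and this overlap makes rounding cheaper. We also control the number of robots deterministically, by a price that responds to the current surplus.

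The form of our potential, the estimates in Lemma~\ref{lem:est} and the distance-based removal rule $q^0$ come from~\cite{openai,hmm}. The idea of opening clients comes from~\cite{al}, and Lemma~\ref{lem:surplus} follows Li and Svensson~\cite{ls}. The communication protocol is standard and needs only a connected network. Unlike the protocol of~\cite{sas}, it has one robot store the whole instance.

\section{Continuous and Discrete Coverage Problems}

\subsection{Continuous Environment}
Let $\mathcal X$ be a compact connected free space with geodesic distance $d_{\mathcal X}$ and event probability density $\phi$. Let the sensing function $f$ be non-decreasing and sub-additive, and zero exactly at $0$. A configuration $Q$ of $m$ robots has cost $\mathcal H(Q)=\int_{\mathcal X}f(d_{\mathcal X}(p,Q))\phi(p)\,dp$. The function $f\circ d_{\mathcal X}$ is a metric.

\subsection{Discrete Environment}
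Let $(\cS,E)$ be a connected graph with positive rational edge lengths, shortest-path metric $d$, and rational vertex weights $w_j\ge0$ summing to one. Vertices of positive weight are called \emph{clients}, and $w_0$ is the smallest positive weight. We seek $Q\subseteq\cS$ with $|Q|\le m$ minimizing $\cD(Q)=\sum_jw_jd(j,Q)$. The optimum is $\OPT$. We assume that there are more than $m$ clients, since otherwise $\OPT=0$.

Each robot has a unique identifier. It knows the vertices of its initial Voronoi cell, their weights and their incident edges. We assume that the initial communication graph is connected. This holds under the conventional rule that robots with touching cells communicate, because the closed cells cover a connected environment.

\emph{Results used from earlier work:} A fractional placement puts nonnegative masses, of total at least one, on vertices. Its cost is obtained by assigning each client to its nearest unit of mass. The cheapest placement of mass $m$ is found by linear programming, and its cost $\mathrm{LP}$ satisfies $0<\mathrm{LP}\le\OPT$.

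\begin{fact}[{\cite[Section 3, derandomized in Section 6]{openai}}]\label{fact:grid}
For each $\varepsilon>0$ there are a constant $g$, with $1/g\ge3$ an integer, and a deterministic polynomial-time algorithm with the following property. Given unit-weight clients in a finite rational metric and a fractional placement with masses in $[0,1]$, it returns a placement whose masses are multiples of $g$. The total mass increases by at most $3g$, and the cost by a factor of at most $1+\varepsilon$.
\end{fact}

For $\nu\in(0,1]$ put
\[
A(\nu)=3-2\,\frac{1-\exp(-\nu)}{\nu},\qquad \mu_0(\nu)=A(\nu)-1-\nu A'(\nu).
\]
Then $A(1)=1+2/\mathrm e$, $0<A'\le1$, $A''\le-0.32$, and $(1+\nu)A+\nu A'=1+3\nu$.

\begin{fact}[{\cite[Theorem 4.1]{openai}, as stated in \cite[Theorem 3.4]{hmm}}]\label{fact:cmp}
Let $\nu,y\in(0,1]$, $P=A'(\nu)/2$ and $\mu_0=\mu_0(\nu)$. Let $i,k$ be independent samples from a finite probability space. Suppose that $d_i\ge0$, $\E d_i=1$, $r_i\ge0$, $s_i,q_{ik}\in[0,1]$, and $r_i(1-Pq_{ik})\le d_i+d_k$ whenever $q_{ik}<1$. Then
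\begin{multline*}
\E\Big[(1-Ps_i)\big((1-q_{ik})r_i-d_i-1\big)+q_{ik}\big(\mu_0d_i+(2-s_i)Py(d_i+1)\big)\\
-(1-q_{ik})\big(d_k-(1+\mu_0+2Py)d_i\big)_+\Big]\le\frac{2P(y-\nu)^2}{y}.
\end{multline*}
\end{fact}

\section{The Algorithm on Graphs}

\subsection{High-level Idea}
We round a fractional placement one move at a time. A move opens a vertex and removes some fractional mass, or it only removes mass. We show that for \emph{every} price $\lambda$ per robot, some move does not increase a potential plus $\lambda$ times the number of open and fractional robots. The price is therefore free to steer that number.

The analysis of~\cite{openai} is tight when the clients that share one fractional site share almost nothing else. In that situation each client is within two steps of a very large client weight, so opening the client is profitable. The work lies in making this argument quantitative when distances and remaining masses differ between clients.

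\subsection{Detailed Description}

\emph{State:} Let $\eta=10^{-5}$. A state has a nonempty set $O$ of open vertices and a set of \emph{atoms} $i$, each with a location in $\cS$ and a mass $0<z_i\le\eta$. Client $j$ has a set $I_j$ of atoms, of total mass $y_j\le1$, all within distance $b_j=d(j,O)$ of $j$. Let $D_j$ be their mass-weighted mean distance from $j$, with $D_j=0$ if $I_j=\emptyset$. Let $\cC_i=\{j:i\in I_j\}$.

\emph{Potential:} For a pair of parameters $(\mu,\kappa)$, define
\[
a_j=1+\mu+\eta+\kappa y_j,\qquad \Phi_j=a_jy_jD_j+(1-y_j)b_j .
\]
Let $\nu_0\in(0.547,0.548)$ solve $A'(\nu_0)=0.7$. For $\nu\in[\nu_0,1]$ put
\[
\epsilon(\nu)=\big(\mu_0(\nu_0)-0.071\big)\Big(\frac{\nu_0}{\nu}\Big)^{1.06}\exp(\nu_0-\nu),\qquad
(\mu,\kappa)=\big(\mu_0(\nu)-\epsilon(\nu),\,A'(\nu)\big).
\]
Here $0.0056<\epsilon(\nu_0)<0.0057$ and $\epsilon(1)>0.001875$. The algorithm uses a fixed finite list of rational pairs. It consists of $(0.071,0.7)$, which is the pair for $\nu_0$, and the pairs for a sufficiently fine grid of values $\nu$ with $A'(\nu)$ rational, with $\mu$ rounded slightly upward. The potential $\Phi$ is the minimum of $\sum_jw_j\Phi_j$ over the list, and a minimizing pair is called \emph{active}. Using $\nu$ close to $1$ gives
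\begin{equation}\label{eq:init}
\Phi\le1.7339\sum_jw_j\big(y_jD_j+(1-y_j)b_j\big).
\end{equation}

A \emph{link} is a pair $(i,j)$ with $i\in I_j$. We drop its indices when they are clear. For the active parameters, set
\[
d=d(i,j),\qquad e=d+D,\qquad \varrho=b-d,\qquad c=\mu d+\kappa ye .
\]

\emph{Moves:} An \emph{opening} adds a vertex $u$ to $O$ and multiplies each $z_i$ by $1-q_i$, where $q_i\in[0,1]$. We estimate the change in $\Phi_j$ by
\begin{equation}\label{eq:out}
-(1-y)\big(b-d(u,j)\big)_++\sum_{i\in I_j}z_i\Big[q_i\big(\min\{\varrho,d(i,u)\}-c\big)+\tfrac12\kappa ye\,q_i^2\Big].
\end{equation}
An opening may name an atom $k$ located at $u$. In that case each client $j\in\cC_k$ keeps only its atoms with $a\,d(i,j)<d(k,j)$, and its estimate is instead
\begin{equation}\label{eq:own}
d(k,j)-\Phi_j-\sum_{i\in I_j}z_i(1-q_i)\big(d(k,j)-a\,d(i,j)\big)_+ .
\end{equation}
A \emph{deletion} removes one atom $i$, with estimate $z_i(\varrho-c)$ for each $j\in\cC_i$. After every move, empty atoms disappear and each client drops its atoms beyond distance $b_j$.

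Let $\widehat\Delta$ be the $w$-weighted sum of the estimates, and $\Delta_z$ the mass removed. At price $\lambda$, an opening is \emph{admissible} if $\widehat\Delta+\lambda(1-\Delta_z)\le0$. A deletion is admissible if $\widehat\Delta-\lambda\Delta_z\le0$.

\emph{Algorithm:} Fix a sufficiently small absolute constant $\varepsilon>0$.
\begin{enumerate}
\item The robots build a spanning tree and send the data of their cells to its root.
\item The root solves the linear program and builds the state of Lemma~\ref{lem:prep}. Let $Y$ be its total atom mass and $\varepsilon'$ the constant of that lemma. Put $\Theta=\lceil2/\varepsilon'\rceil$, $c_0=\varepsilon\,\mathrm{LP}/(\Theta(Y+\Theta))$ and $N=0$.
\item While an atom remains, it finds an admissible move at price $\lambda=c_0N$. If $\Delta_z\le\Theta$, it performs the move and adds $1-\Delta_z$ to $N$ for an opening, or $-\Delta_z$ for a deletion. Otherwise it performs the opening with $q$ scaled by $\Theta/\Delta_z$, and adds $-\Theta$ to $N$.
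\item It reduces $O$ to at most $m$ vertices by Lemma~\ref{lem:surplus} and sends the destinations down the tree. The robots then move.
\end{enumerate}

\section{Analysis of the Algorithm}

\subsection{Sharing the Price}

\begin{lemma}\label{lem:est}
Every move changes $\Phi$ by at most $\widehat\Delta$. For an opening, $\widehat\Delta$ is a separable convex quadratic in $q$, and it is nonpositive at $q=0$.
\end{lemma}
\begin{proof}
It suffices to keep the active pair fixed. Suppose a client loses mass $y'$ and fractional cost $V'$, and $b$ becomes $b'$. Then $\Phi_j$ changes by
\[
y'b'-aV'-\kappa y'yD+\kappa y'V'-(1-y)(b-b').
\]
For an opening, $b'\le d+\min\{\varrho,d(i,u)\}$ on every link. The inequality $2q_iq_k\le q_i^2+q_k^2$ gives $2y'V'\le\sum_iz_iq_i^2ye$. This proves~\eqref{eq:out}.

For a deletion the change is $z_i(\varrho-c-\eta d+\kappa z_id)\le z_i(\varrho-c)$. In particular, dropping an atom with $\varrho<0$ cannot increase $\Phi_j$. For~\eqref{eq:own}, bound the new coefficient by $a$ and the new $b$ by $d(k,j)$. At $q=0$, expression~\eqref{eq:own} is at most $(1-y)(d(k,j)-b)\le0$.
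\end{proof}

If $\lambda\le0$, any opening with $q=0$ is admissible. \emph{Until the end of Section~\ref{sec:one} we assume that $\lambda>0$, that an atom remains, and that no move is admissible.} We will reach a contradiction.

Fix $P\in[\kappa/2,1/2]$. For a link and a radius $r>0$, define
\begin{gather*}
t=(r-\varrho)_+,\qquad \psi=\Big(1-\frac{t}{Pr}\Big)_+,\qquad h=\frac{\kappa e}2-\psi\min\Big\{\frac{\kappa e}2,Pr\Big\},\\
\tau=t-h,\qquad \theta=r-t+yh-c .
\end{gather*}
We regard $\theta$ as the client's share of the price. It is continuous in $r$ and at most $r$. Since deleting $i$ is not admissible, $\sum_{j\in\cC_i}w_j(\varrho-c)>\lambda$. Hence there is a radius $r=r_i\in(0,\max_{j\in\cC_i}\varrho_{ij}]$ with
\begin{equation}\label{eq:share}
\sum_{j\in\cC_i}w_j\theta_{ij}=\lambda .
\end{equation}
We use this radius on all links of $i$. Since $r\le d(i,O)\le\varrho+2d$, we have $t\le2d$. Also $t\ge(1-\psi)Pr$, so
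\begin{equation}\label{eq:tau}
\begin{aligned}
Pr\ge\kappa e/2&\ \Longrightarrow\ h=(1-\psi)\kappa e/2\le t,\quad \tau\ge(1-\psi)(Pr-\kappa e/2),\\
Pr\le\kappa e/2&\ \Longrightarrow\ r-\tau\le(1-P)r+\kappa e/2 .
\end{aligned}
\end{equation}
For atoms $i,k$ and a client of $i$, put
\[
q^0_{ik}=\min\Big\{1,\frac{(r-d(i,k))_+}{Pr}\Big\},\qquad \Psi=r-t+yh-\min\{\varrho,d(i,k)\}.
\]
The number $h$ is the maximum of $\kappa eq/2-(Prq-t)_+$ over $q\in[0,1]$. When $d(i,k)\le r$ we have $\Psi=yh+(r-t-d(i,k))_+$, and otherwise $\Psi\ge r-d(i,k)$. Therefore
\begin{equation}\label{eq:Psi}
\Psi\ge\tfrac12\kappa ye\,q^0-\big(d(i,k)-r\big)_++\one[\psi>0]\big((1-P)r-d(i,k)\big)_+ .
\end{equation}

For a fixed client, $\E_i$ and $\E_k$ denote independent mass-weighted averages over $I_j$. Clients with $y=0$ are omitted from the sums below. For $i,k\in I_j$, write $d'=d(k,j)$, $S=d+d'\ge d(i,k)$ and $\sigma=(d'-ad)_+$. Note that $\E_kS=e$. Given fractions $q=q_{ik}\in[0,1]$, put
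\[
X=(1-q)(r-\tau-\sigma)+q\big(c+(1-y)h\big)-S=r-\tau-S-q\theta-(1-q)\sigma,
\]
and let $F(y)=-\mu+(2-\mu-2\kappa)y-\kappa y^2$.

\begin{lemma}\label{lem:avg}
For every choice of the fractions $q_{ik}$,
\begin{equation}\label{eq:avg}
0<\sum_jw_jy_j^2\Big(\frac{F(y_j)}{y_j}D_j+\E_i\E_kX\Big)-\sum_{i,k}z_iz_k\sum_{j\in\cC_i\setminus\cC_k}w_j\Big(q\Psi-\tfrac12\kappa ye\,q^2\Big).
\end{equation}
\end{lemma}
\begin{proof}
The opening that names $k$ and uses the fractions $(q_{ik})_i$ is not admissible. Sum the resulting inequalities with weights $z_k$, and discard the first term of~\eqref{eq:out}. Use~\eqref{eq:share} for the price of the named atom and of each removed atom. The clients in $\cC_i\setminus\cC_k$ give the last sum in~\eqref{eq:avg}. The remaining terms give, for each link, $w_jz_i$ times
\[
\theta+d-\Phi_j-y\,\E_k[q\theta+(1-q)\sigma].
\]
Since $b\ge r-t+d$, this is at most $y\E_kX+y(2d+D)-c-(1+\mu+\kappa y)yD$. The terms after $y\E_kX$ have average $F(y)D$ over $i$.
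\end{proof}

\begin{lemma}\label{lem:top}
If the list of parameter pairs is fine enough, the active pair is $(0.071,0.7)$.
\end{lemma}
\begin{proof}
Suppose the active pair belongs to $\nu>\nu_0$. Take $P=\kappa/2$ and $q=q^0$. By~\eqref{eq:Psi}, the last sum in~\eqref{eq:avg} is nonnegative. Put $s_i=1-\psi$ if $r\ge e$, and $s_i=1$ otherwise. By~\eqref{eq:tau},
\[
\E_kX\le\E_k\big[(1-Ps_i)((1-q)r-e)+q(\mu d+(2-s_i)Pye)-(1-q)\sigma\big].
\]
As $\mu+\eta\le\mu_0(\nu)$, Fact~\ref{fact:cmp} gives $\E_i\E_kX\le\kappa(y-\nu)^2D/y$. This also holds when $D=0$, since then $X=0$. The differential equation for $A$ and its derivative give
\[
F(y)+\kappa(y-\nu)^2=\nu A''(\nu)(y-\nu)+(\mu_0(\nu)-\mu)(1+y).
\]
Thus~\eqref{eq:avg} implies $\sum_jw_jy_jD_j>0$. It also implies that the last expression is positive at $\bar y$, the mean of the $y_j$ with weights $w_jy_jD_j$.

Before discretization, the active parameter minimizes $A(\nu)+A'(\nu)(\bar y-\nu)-\epsilon(\nu)$. The derivative of this function is $A''(\nu)(\bar y-\nu)-\epsilon'(\nu)$, which is positive at $\nu=1$. At a zero of the derivative,
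\[
\bar y-\nu=\frac{\epsilon(\nu)(1+1.06/\nu)}{|A''(\nu)|}<0.053,
\]
and therefore
\[
\nu A''(\nu)(\bar y-\nu)+\epsilon(\nu)(1+\bar y)=\epsilon(\nu)(\bar y-\nu-0.06)<-10^{-5}.
\]
If counterexamples existed for arbitrarily fine lists, their pairs $(\nu,\bar y)$ would have a limit point. This point is a minimizer at which the derivative vanishes. The claim includes a limit with $\nu=\nu_0$, because the grid points, though rounded upward, do at least as well as $\nu_0$. This contradicts the positivity shown above.
\end{proof}

\subsection{The Effect of Opening Clients}\label{sec:clients}

From now on $\mu=0.071$, $\kappa=0.7$ and $P=0.45$. Thus $F(y)=-0.071+0.529y-0.7y^2$ and $a\le1.072+0.7y$, and the two cases of~\eqref{eq:tau} meet at $r=7e/9$. The quantities introduced below are used only in the proof.

For a client with $\frac16\le y\le\frac{22}{31}$, put $\gamma=\min\{1,2.2-3.1y\}$ and $\rho_0=9/320$. For other clients put $\gamma=\rho_0=0$. Let
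\[
\rho=\rho_0y^2D,\qquad \omega=0.106\gamma,\qquad W=\E_i(d-D)_+ .
\]
A link is \emph{low} if $d\le0.55D$, and \emph{regular} otherwise. Write $x=(e-r)_+$ and $s=(r-e)_+$, and define
\[
\begin{array}{lll}
\text{regular:}& v=\psi\,(1-\frac{9x}{2e})_+, & J=\min\{\frac{17}{14}-\frac{15}{28}y,\ \frac53(1-y)\},\\[3pt]
\text{low:}& v=\psi\,\one[r\ge e], & J=\frac{17}{14}(1-y)^2,
\end{array}
\]
except that $J=0$ when $y>\frac{22}{31}$. Put $R=0.285\,vrJ^2/(1-y)$, with $R=0$ if $J=0$. On a regular link let $\hat e=\min\{e/2,\sqrt{De/2}\}$ and
\[
L=0.15\,y\gamma v\hat e\min\{1,r/e\},\qquad
\chi=\tfrac7{15}\big(\gamma v\hat e\min\{1,r/e\}\big)^2/D,\qquad \alpha=\frac{\chi}{0.475\,r}.
\]
On a low link let $L=\chi=\alpha=0$. Since $J^2\le\frac53(1-y)$ on all links, and $2.5y\gamma\le J$ on regular links,
\begin{equation}\label{eq:basic}
L^2=\tfrac{12}7\rho\chi,\qquad \alpha\le0.492v^2,\qquad R\le0.475r,\qquad L\le0.03vJr .
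\end{equation}
On a regular link with $v>0$ we have $r>7e/9$, and so $c\le0.55r+0.35ye$. It follows that
\begin{equation}\label{eq:theta}
\theta\ge\psi(r-c)\ge v(0.929-0.7y)r\ge R+0.35\alpha r,
\end{equation}
where the last step uses $R\le vr\min\{0.475,0.792(1-y)\}$.

We now remove more of atom $i$ when the opened atom $k$ shares many clients with it:
\[
\cN_i=\sum_{j\in\cC_i}w_j\frac{\max\{r,e\}}2,\qquad
\beta_{ik}=\frac{r}{2\cN_i}\sum_{j\in\cC_i\cap\cC_k}w_j\alpha_{ij}\le\frac12,\qquad
\beta'=\min\{\beta,1-q^0\},\qquad q=q^0+\beta' .
\]
Finally, define on each link
\begin{align*}
H&=\tfrac12J\big(\max\{r,e\}-vr\big),\\
H^*&=\big(\tfrac{17}{14}-\tfrac y2-J\big)\tfrac e2+H+\one[r\ge e]\tfrac9{22}\big(\tfrac{17}{14}-J\big)e\,\E_kq^0,\\
U&=\Big(\frac{F(y)}y+\rho_0\Big)\frac e2+\omega W+\frac{0.02}yH^*-\one[\text{regular}]\,v\gamma(0.0615e-0.137x)\\
&\quad+\E_k\Big[X+(R+0.35\alpha r)\beta'+\chi q^0+\alpha(S-r)_++2.04L\one[q^0=1]\Big].
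\end{align*}

\begin{lemma}\label{lem:U}
$\sum_jw_jy_j^2\,\E_iU>0$.
\end{lemma}
\begin{proof}
We bound the right side of~\eqref{eq:avg} from above, in four steps.

\emph{Overlap.} Fix $i,k$. By~\eqref{eq:Psi}, the sum over $\cC_i\setminus\cC_k$ in~\eqref{eq:avg} is at least
\begin{equation}\label{eq:outside}
-\kappa\cN_iq\beta'-\sum_{j\in\cC_i\cap\cC_k}w_j\alpha(S-r)_++\sum_{j\in\cC_i\setminus\cC_k}w_j\one[v>0]\big(0.55r-d(i,k)\big)_+ .
\end{equation}
Let $\mathcal R_{ik}=\sum_{j\in\cC_i\cap\cC_k}w_jR\le0.95\cN_i$. We have
\[
\beta'(\mathcal R_{ik}+\kappa\cN_i\beta)-\kappa\cN_iq\beta'\ge\beta\mathcal R_{ik}-0.95\cN_i\beta q^0 .
\]
For $\beta'=\beta$ this follows from $\kappa\le0.95$. Otherwise $q=1$, and it follows from $(\beta-\beta')+\beta'(1-\beta)=\beta q^0$. Also, $\kappa\cN_i\beta$ and $0.95\cN_i\beta$ are the weighted sums of $0.35\alpha r$ and of $\chi$ over $\cC_i\cap\cC_k$.

Hence we may drop the first two terms of~\eqref{eq:outside} if we add $(R+0.35\alpha r)\beta'+\chi q^0+\alpha(S-r)_+$ to $X$. Having done so, we may also subtract $\mathcal K=\sum_{i,k}z_iz_k\beta_{ik}\mathcal R_{ik}$. By Cauchy--Schwarz,
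\[
\mathcal K\ge\sum_{j,\ell}w_jw_\ell\Big(\sum_{i\in I_j\cap I_\ell}z_i\sqrt{\frac{\chi_{i\ell}R_{ij}}{0.95\cN_i}}\Big)^2 .
\]

\emph{Opening a client.} Let $g_{j\ell}=(1-y_j)(b_j-d(j,\ell))_+$. Opening the vertex $\ell$ with no removal is not admissible, so $\sum_jw_jg_{j\ell}<\lambda$. Multiply by $w_\ell\rho_\ell/\lambda$, sum over $\ell$, and apply the AM--GM inequality to each pair $(j,\ell)$:
\begin{equation}\label{eq:amgm}
\mathcal K+\sum_\ell w_\ell\rho_\ell\ge\sum_iz_i\sum_{j,\ell\in\cC_i}2w_jw_\ell\sqrt{\frac{\rho_\ell\chi_{i\ell}R_{ij}g_{j\ell}}{0.95\cN_i\lambda}} .
\end{equation}

\emph{One atom.} Fix $i$ and let $M=\frac{17}{28}\max\{r,e\}-ye/4\ge Jr/2$. Let $\cM$, $\cG$, $\mathcal L$ and $\mathcal B$ be the weighted sums over $\cC_i$ of $M$, $vJr/2$, $L$ and $H^*$. By~\eqref{eq:tau}, $\theta\le\max\{r,e\}-0.7ye$. Hence
\[
\sqrt{\cN_i\lambda/1.4}\le\tfrac12(\cN_i+\lambda/1.4)\le\cM .
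\]
Put $u_\ell=(2d(i,\ell)/r-1)_+$. If $v_j>0$, then $t_j\le(1-v_j)r/2$, and the triangle inequality gives $g_{j\ell}\ge(1-y_j)(v_j-u_\ell)r/2$. Since $\sqrt{v(v-u)_+}\ge v-u$, the inner sum of~\eqref{eq:amgm} is at least
\[
\mathcal L\cG/\cM-\sum_{\ell\in\cC_i}w_\ell L_\ell u_\ell .
\]

Let $\xi=(3.7/r)\sum_kz_k(0.55r-d(i,k))_+$. We claim that $(1-\xi)M\le vJr/2+H^*$ on every link. For $r\le e$ this is immediate. For $r>e$, put $\Lambda=\E_k(0.55r-S)_+$. From $r-S\le Prq^0+(0.55r-S)_+$ we get $s\le(Pe\,\E_kq^0+\Lambda)/0.55$. Moreover,
\[
M-vJr/2=\big(\tfrac{17}{14}-\tfrac y2-J\big)\tfrac e2+H+\big(\tfrac{17}{14}-J\big)\tfrac s2,
\qquad
\xi M\ge3.7y\big(\tfrac{17}{28}-\tfrac y4\big)\Lambda\ge\big(\tfrac{17}{14}-J\big)\frac{\Lambda}{1.1}.
\]
This proves the claim.

Now $\mathcal L\le0.06\cG$ by~\eqref{eq:basic}. If $\xi<1$ and $\mathcal L>0$, it follows that
\[
\frac{\mathcal L\cG}{\cM}\ge(1-\xi)\frac{\mathcal L^2}{\mathcal L+0.06\mathcal B}\ge(0.82-\xi)\mathcal L-0.02\mathcal B,
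\]
where we used $p^2/p'\ge2p/\sqrt3-p'/3$. In the remaining cases the last expression is nonpositive, so it is still a lower bound for $\mathcal L\cG/\cM$.

\emph{Returning to links.} Split the loss $\xi L$ of a link according to the atoms $k$. For $k\notin I_j$ it is covered by the last term of~\eqref{eq:outside}, since $3.7L/r\le1$. The atoms $k\in I_j$ contribute at most $2.04yL\,\E_k\one[q^0=1]$.

On a regular link,
\begin{align*}
L(0.82-u)&\ge0.15y\gamma v\big[\hat e\big(0.82-(d-D)_+/e\big)-0.91x\big]\\
&\ge0.15y\gamma v\big[0.41e-0.705(d-D)_+-0.91x\big].
\end{align*}
The second step is an equality for $d\le D$. For $d>D$, scale to $D=1$ and use
\[
\hat e\big(0.82-(d-1)/e\big)=1/\hat e-0.18\hat e\ge0.82-1.18(\hat e-1),\qquad \hat e-1\le(d-1)/4 .
\]
The resulting loss $0.10575\gamma v(d-D)_+$ has average at most $\omega W$ over the links of the client. Collecting terms and using $\E_ie=2D$ proves the lemma.
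\end{proof}

\subsection{The Contribution of One Client}\label{sec:one}

It remains to show that $\E_iU\le0$ for every client. If $D=0$, then $d=e=t=0$ and $q^0=1$ on all its links, and $U=0$. Otherwise we scale to $D=1$. Put
\[
T=\E_i(1-d/0.55)_+,\qquad \bar h=\min\{2d,0.35e\}.
\]
Low links have probability at least $T$, and $W=\E_i(1-d)_+\le0.45+0.55T$. For $0\le G\le0.55$ we have $\E_k(G-d')_+\le GT$.

On a regular link let $\tilde q=q^0$ if $v>0$, and $\tilde q=q$ otherwise. By~\eqref{eq:theta}, for every $\tau'\le\tau$,
\begin{equation}\label{eq:reg}
X+(R+0.35\alpha r)\beta'\le-\tau'+r-S-\big(r-c-(1-y)h-\tau'\big)\tilde q .
\end{equation}
If $r<7e/9$, then $v=0$, and both $r-\tau$ and $c+(1-y)h$ are at most $7e/9$. Hence
\begin{equation}\label{eq:smallr}
\E_kX\le-2e/9\qquad(r<7e/9).
\end{equation}

\begin{lemma}\label{lem:row}
\textup{(a)} On a regular link, let $\pi\in[0,1]$, $Z\ge0$, $C\le(1-\pi P)r$ and $C+Z\le r$. Then
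\[
\E_k\big[r-S-(r-C)\tilde q+\pi(S-r)_++Z\one[\tilde q=1]\big]\le-(1-\pi)x+\frac{s(C-0.55r)_+}{Pe}+\E_k(C+Z-S)_+ .
\]
If $C\le(0.55+u)e$, the middle term on the right is at most $u^2e/0.99$.

\textup{(b)} On a low link with $r\ge7e/9$, let $0\le\tau'\le\tau$, $C'\ge0$ and $C\ge c+(1-y)\bar h+\tau'+C'$. Then
\[
\tau'+\E_k[X+R\beta'+C'q^0]\le\min\{\Gamma_{0.15}+\iota e,\ \Gamma_{0.3}\}.
\]
Here $\iota=0.65\big(0.4203(1-y)^3-0.204\big)_+$, which may be replaced by $0$ if $R=0$, and
\[
\Gamma_p=\max\Big\{(1-p)(ad-1),\ \big(1-\tfrac pP\big)ad+\tfrac pP(C-d)+pe-1,\ C-(1-p)e\Big\}.
\]

\textup{(c)} On a low link with $r<7e/9$,
\[
\E_kX\le\Gamma'=\max\big\{c+0.35(1-y)e+\bar h/4-e,\ \ c+(1-y)\bar h-0.9125e,\ \ 0.62(1+a)d-0.65e\big\}.
\]
\end{lemma}
\begin{proof}
Throughout we use that $q^0<1$ implies $S\ge(1-Pq^0)r$.

(a) Let $\pi'=\min\{1,(r-C)/(Pr)\}\ge\pi$. Checking $\tilde q<1$ and $\tilde q=1$ separately gives
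\[
(r-C)\tilde q-Z\one[\tilde q=1]\ge\pi'(r-S)_+-(C+Z-S)_+ .
\]
The integrand is therefore at most $(1-\pi)(r-S)-(\pi'-\pi)(r-S)_++(C+Z-S)_+$. Apply Jensen's inequality to the second term. For the last assertion, maximize $s(ue-0.55s)$ over $s$.

(b) Write $R=\varpi r$, so that $\varpi\le0.4203(1-y)^3<P$. Then
\[
(1-q)(r-S)+R\beta'\le\frac{(1-q)Pq^0+\varpi\beta'}{1-Pq^0}\,S\le\min\{Pq,\ 0.15+\iota\}\,S .
\]
The bound $Pq$ holds because the numerator is at most $Pq(1-q^0)$. For the other bound, the fraction is affine in $\beta'\in[0,\min\{\frac12,1-q^0\}]$, and its slope in $\varpi$ is at most $0.65$. So it suffices to check the endpoints in $\beta'$ at $\varpi=0.204$. The cases $\beta'=0$ and $\beta'=\frac12$ follow from the positivity of $0.45p^2-0.5175p+0.15$ and $0.45p^2-0.2925p+0.048$ at $p=q^0$. The case $\beta'=1-q^0\le\frac12$ gives at most $0.133$.

Note that $0.15+\iota\le0.3$ and $h\le\bar h$. It remains to bound $-(1-q)\sigma+q(C-S)+\min\{Pq,p\}S$ for $p\in\{0.15,0.3\}$. Its maximum is at $q\in\{0,p/P,1\}$. Use $\sigma\ge(1-p)(d'-ad)$ at $q=0$, and $\sigma\ge d'-ad$ at $q=p/P$. All three bounds are then affine in $d'$ with slope $-(1-p)$, and their means are the three terms of $\Gamma_p$.

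(c) Let $C=c+(1-y)h$. By~\eqref{eq:tau}, $X+S\le\max\{C,0.55r+0.35e\}$. For $q<1$ we have $\sigma\ge(1-Pq)r-(1+a)d$, so also
\[
X+S\le\max\{C,\ 0.35e-Pr+(1+a)d\}+Pr/4 .
\]
Eliminating $r$ between the two second terms gives $X+S\le\max\{C+Pr/4,\ 0.35e+0.62(1+a)d\}$. Finally $h\le0.35e-(Pr-2d)_+$. The resulting bound on $C+Pr/4$ is largest at $Pr=\bar h$ or at $Pr=0.35e$.
\end{proof}

In every use of (b) and (c) below, each term of the maximum is affine in $d$ on $[0,\frac7{33}]$ and on $[\frac7{33},0.55]$. To compare it with an affine function, it is enough to check the three \emph{test points} $d=0,\frac7{33},0.55$. We also write
\[
n(y)=\frac{F(y)}y+\rho_0+\frac{0.02}y\Big(\frac{17}{14}-\frac y2\Big)=0.519+\rho_0-\frac{327}{7000y}-0.7y .
\]

\begin{lemma}\label{lem:mid}
If $\frac16\le y\le\frac{22}{31}$, then $\E_iU\le0$.
\end{lemma}
\begin{proof}
Extend each row of Table~\ref{tab} to all $y$ in this range by linear interpolation. The AM--GM inequality gives $n\le\bar n$ on each of the three intervals. The last term of $H^*$ contributes to $U$ at most $0.01e\,\E_kq^0$ on regular links, and at most $0.02e\,\E_kq^0$ on low links.

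\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$y$ & $1/6$ & $3/10$ & $12/31$ & $22/31$\\
\midrule
$\bar n$ & 0.186 & 0.186 & 0.160 & 0.005\\
$n'$ & 0.200 & 0.200 & 0.195 & 0.050\\
\midrule
lower bound on $\Omega(0)$ & 0.450 & 0.404 & 0.386 & 0.330\\
lower bound on $\Omega(7/33)$ & 0.256 & 0.260 & 0.246 & 0.260\\
lower bound on $\Omega(0.55)$ & 0.007 & 0.014 & 0.002 & 0.037\\
$K$ & 0.41 & 0.40 & 0.38 & 0.33\\
\midrule
$G_0$ & 0.460 & 0.510 & 0.553 & 0.510\\
$\delta_0$ & 0.0108 & 0.0108 & 0.027 & 0.034\\
$G_1$ \ (with $\delta_1=0.001$) & 0.120 & 0.290 & 0.403 & 0.352\\
$G_2$ \ (with $\delta_2=0.007$) & 0.280 & 0.380 & 0.467 & 0.381\\
\bottomrule
\end{tabular}
\caption{Constants in the proof of Lemma~\ref{lem:mid}.}\label{tab}
\end{table}

\emph{Low links.} For $r\ge7e/9$, use Lemma~\ref{lem:row}(b) with $\tau'=0.01(1-\psi)Js/y$. This is at most $\tau$ by~\eqref{eq:tau}. Since $(1-\psi)r\le2d/P$, we may take
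\[
C=c+(1-y)\bar h+0.02e+0.054(1-y)^2d/y .
\]
For $r<7e/9$ use part (c). In both cases $U\le-\Omega(d)+0.06T$, where
\[
\Omega(d)=-\max\{\Gamma_{0.15}+\iota e,\ \Gamma'\}-\bar ne/2-0.45\omega .
\]
This function is concave in $y$ on each interval, and its values at the test points are bounded in the table. Hence
\begin{equation}\label{eq:low}
U\le-K(1-d/0.55)+0.06T .
\end{equation}

\emph{Regular links.} We will show that
\begin{equation}\label{eq:regular}
U\le\max_{\ell\in\{0,1,2\}}(G_\ell T-\delta_\ell).
\end{equation}
If $r<7e/9$, then~\eqref{eq:smallr} gives $U\le-2e/9+0.093e+0.106<-0.09$, which suffices. Assume now that $r\ge7e/9$, and define
\begin{align*}
p&=0.123\gamma+0.02J/y-n,& B&=\tfrac{0.01}{y}\big(\tfrac{17}{14}-\tfrac{15}{28}y\big)\le0.0675,\\
C_1&=c+\tfrac7{15}\gamma^2\hat e^2+(0.45\omega+0.01)e,& Z&=0.153y\gamma e\le0.06e,\\
C_0&=c+\big(0.35(1-y)+\tfrac{n'}2+0.45\omega+0.01\big)e .
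\end{align*}
Then $2.04L\le vZ$ and $C_0\le0.712e$. The first line in the definition of $U$ is at most
\begin{equation}\label{eq:bill}
\big((1-v)n-vp\big)\tfrac e2+\omega W+v(0.137+B)x+\one[r\ge e]\big(0.01e\,\E_kq^0+(1-v)Bs\big).
\end{equation}

We first record the scalar bounds that are needed. We have
\[
p\ge\frac{0.071}y+0.7y-0.43484-0.123(1-\gamma)\quad(y\le0.4),\qquad
p\ge\frac{0.08004}y+0.3187y-0.30986\quad(y\ge0.4).
\]
Also $C_1\le(0.55+u)e$ with $u=0.7y+\frac7{30}\gamma^2+0.0477\gamma-0.469$. Cut the range of $y$ at $0.36$, $0.375$, $0.4$ and $0.42$. On the five pieces, respectively,
\[
p\ge0.0109,\ 0.0143,\ 0.0169,\ 0.0145,\ 0.0095,\qquad u\le0.0641,\ 0.075,\ 0.0831,\ 0.072,\ 0.057 .
\]
So $p\ge0.0095$ and $p-2u_+^2/0.99\ge0.002$.

Next consider the three functions
\[
C_0+\max\{0.07d,\ B(4.45d-e)\}-d,\qquad C_1+Z-d,\qquad C_1+Z+4.45Bd-d .
\]
For $d\ge0.55$ we have $\hat e^2\le0.6007+0.888(d-0.55)$. With this substitution all three functions are non-increasing in $d$. Their values at $d=0.55$ are at most $G_\ell-0.3025\omega\le0.55$, for $\ell=0,1,2$ respectively. It suffices to check this in the four columns of the table: the expressions are convex in $y$ on each interval, once $y\gamma$ is bounded on the last interval by its tangent at $\frac{12}{31}$. We now distinguish three cases.

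\emph{Case $7e/9\le r<e$.} Let $\psi'=1-9x/(2e)$, so that $v=\psi\psi'$. Take $\tau'=(1-\psi)\psi'n'e/2$ in~\eqref{eq:reg}; this is at most $\tau$ by~\eqref{eq:tau}. Since $W\le\E_k(S-r)_+$, we apply Lemma~\ref{lem:row}(a) with $\pi=\alpha+\omega$, with $C=vC_1+(1-v)C_0$, and with $vZ$ in place of $Z$. Its hypotheses hold because $(1-\pi P)r\ge0.73e$. By~\eqref{eq:bill},
\[
U\le\big(vG_1+(1-v)G_0\big)T-vp\tfrac e2-(1-v)(n'-\bar n)\tfrac e2+(1-\psi')(0.11v^2+0.046v-0.098)e .
\]
If the last term is positive, it is at most $v(1-v)(0.058-0.208(1-v))e\le0.0041ve$. Since $e/2\ge0.775$, inequality~\eqref{eq:regular} follows.

In the other two cases $r\ge e$, so $v=\psi$ and $\tau\ge(1-v)(0.1e+Ps)$. Moreover,
\[
W=\E_k(e-S)_+\le Pe\,\E_kq^0+\E_k(0.55e-S)_+\le Pe\,\E_kq^0+0.3025T .
\]
We take $\tau'=(1-v)(n'e/2+\tau_1)$, with $0\le\tau_1\le Ps$ chosen below. We apply Lemma~\ref{lem:row}(a) with $\pi=\alpha$, with $C=vC_1+(1-v)(C_0+\tau_1)$, and with $vZ$.

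\emph{Case $e\le r\le1.35e$.} Take $\tau_1=\min\{Ps,0.07d\}$. The bound in Lemma~\ref{lem:row}(a) is convex in $(C,Z)$, so we treat the parts of weight $v$ and $1-v$ separately. The first part is at most $G_1T-(p-2u_+^2/0.99)e/2\le G_1T-\delta_1$. The second is at most $G_0T-\delta_0$, provided that
\begin{equation}\label{eq:tau1}
Bs+\frac{s(C_0+\tau_1-0.55r)_+}{Pe}\le\tau_1 .
\end{equation}
The table gives $C_0+PBe\le0.653e+0.071d$. If $\tau_1=Ps$, the left side of~\eqref{eq:tau1} is therefore at most $0.39s$. If $\tau_1=0.07d$, it is at most
\[
\max\big\{0.0237e,\ (0.103+0.141d/e)^2e/0.99\big\}\le0.07d,
\]
since $\frac{11}{31}\le d/e\le1$. This proves~\eqref{eq:tau1}.

\emph{Case $r>1.35e$.} Take $\tau_1=Bs$. Then $C\le0.712e+0.0675s\le0.55r$, so the middle term in Lemma~\ref{lem:row}(a) vanishes. Also $(1-v)s\le4.45d-(1-v)e$. Hence $U\le v(G_2T-\delta_2)+(1-v)(G_0T-\delta_0)$.

\emph{Averaging.} Let $\ell$ attain the maximum in~\eqref{eq:regular}. If that maximum is at most $0.06T$, then~\eqref{eq:low} gives $\E_iU\le(0.06-K)T\le0$. Otherwise, since low links have probability at least $T$,
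\[
\E_iU\le(1-T)(G_\ell T-\delta_\ell)-KT+0.06T^2=-\delta_\ell+(G_\ell+\delta_\ell-K)T-(G_\ell-0.06)T^2 .
\]
In each column of the table and for each $\ell$, we have $(G_\ell+\delta_\ell-K)_+^2\le4\delta_\ell(G_\ell-0.06)$. The last expression is thus nonpositive in each column, and by linearity also between columns.
\end{proof}

\begin{lemma}\label{lem:ends}
If $y<\frac16$ or $y>\frac{22}{31}$, then $\E_iU\le0$.
\end{lemma}
\begin{proof}
Here $\gamma=\rho_0=0$.

\emph{Small $y$.} Since $H\le\frac{17}{14}\max\{e/2,d/P\}$, we have $\E_iH\le3.31$. Therefore
\[
U_0=\frac{F(y)e}{2y}+\Big(\frac{0.02}y-0.13\Big)_+H
\]
has mean at most $\max\{0.529-0.071/y,\ 0.0987-0.0048/y\}-0.7y\le-0.013$. The coefficient of $H$ in $U-U_0$ is at most $0.13$, and $0.13H\le0.079(\max\{r,e\}-vr)$.

Consider a regular link. If $r\ge e$, take $\tau'=0.13H$, which is at most $\min\{\tau,0.079r,0.351d\}$. Apply Lemma~\ref{lem:row}(a) with $\pi=Z=0$ and $C=c+(1-y)h+\tau'+0.01e\le0.49e+0.079r$. Its middle term is at most $0.0005e$, and $C-d\le0.34$. If $7e/9\le r<e$, take instead $\tau'=0.079(1-\psi)(e-9x/2)$. Then $0.13H-\tau'\le x$, which is covered by the first term in (a). If $r<7e/9$, use~\eqref{eq:smallr}. The first term of $H^*$ contributes less than $0.0004e$. In all cases $U-U_0\le0.001e+0.34T$.

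Now consider a low link. The first term of $H^*$ contributes at most $0.02e$. If $r\ge e$, use $\tau'=0.13H$ and the bound $\Gamma_{0.3}$, with $C=c+(1-y)\bar h+0.02e+0.351d$. This bound is non-decreasing in $y$. At $y=\frac16$, the values of $-\Gamma_{0.3}-0.02e$ at the test points exceed $0.54$, $0.21$ and $0.05$. If $r<e$, then $R=0$ and $U-U_0\le\E_kX+0.1e$. By Lemma~\ref{lem:row}(b,c), this is at most the value of $-\Omega(d)$ at $y=\frac16$. In both cases $U-U_0\le-0.34(1-d/0.55)$.

Altogether $\E_iU\le-0.013+0.002<0$.

\emph{Large $y$.} Now $J=0$ and $U\le ne/2+\E_k\big[X+0.014e\,\one[r\ge e]q^0\big]$. Let $\bar n,\ell_1,\ell_2,G,K$ be the affine functions of $y$ with the following values:
\[
\begin{array}{c|ccccc}
y&\bar n&\ell_1&\ell_2&G&K\\\hline
22/31&-0.0435&0.036&0&0.44&0.35\\
1&-0.219&0.112&0.046&0.55&0.23
\end{array}
\]
The concave function $n$ lies below its tangent at $\frac{22}{31}$, and hence below $\bar n$.

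On a regular link use~\eqref{eq:smallr}, or Lemma~\ref{lem:row}(a) with $\tau'=\pi=Z=0$. In (a) we have $C\le(0.435+0.35y)e$ and $C-d\le0.0533+0.5425y\le G+\ell_2$. When $r<e$ we also have $C\le7e/9$, so its hypotheses hold. This gives
\[
U\le(\bar n+\ell_1)e/2+\ell_2+GT .
\]
On a low link use Lemma~\ref{lem:row}(b,c) with $C=c+(1-y)\bar h+0.014e$. Consider $\ell_1e/2+\ell_2-\max\{\Gamma_{0.15},\Gamma'\}$, which is concave in $y$. At the test points it exceeds $0.35,0.28,0.06$ when $y=\frac{22}{31}$, and $0.23,0.26,0.05$ when $y=1$. Hence
\[
U\le(\bar n+\ell_1)e/2+\ell_2-K(1-d/0.55).
\]
Averaging yields
\[
\E_iU\le\bar n+\ell_1+\ell_2+GT(1-T)-KT\le\bar n+\ell_1+\ell_2+\frac{(G-K)^2}{4G}.
\]
The right side is convex in $y$ and negative at both endpoints.
\end{proof}

Lemmas~\ref{lem:mid} and~\ref{lem:ends} contradict Lemma~\ref{lem:U}. We have proved the following.

\begin{lemma}\label{lem:move}
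In every state with at least one atom, and at every price, some move is admissible.
\end{lemma}

\subsection{Correctness and Approximation Factor}

The rounding may open slightly more vertices than its initial mass. We first make room for them.

\begin{lemma}\label{lem:prep}
There is a constant $\varepsilon'>0$, depending only on $\varepsilon$, such that a state with total atom mass $Y$ and
\[
|O|+(1+\varepsilon')Y\le m+2,\qquad \Phi\le1.7339\,(1+O(\varepsilon))\,\mathrm{LP}
\]
can be computed deterministically in time polynomial in the input size and $1/w_0$.
\end{lemma}
\begin{proof}
Replace client $j$ by $\lceil w_j/(\varepsilon w_0)\rceil$ unit clients at a negligible distance from $j$, and apply Fact~\ref{fact:grid} to the optimal fractional placement. We obtain pieces of mass $g$, with total mass at most $m+1$ and cost at most $(1+O(\varepsilon))\mathrm{LP}$. Let $B_j$ consist of the $1/g$ pieces nearest to $j$. Let $R_j$ and $V_j\ge gR_j$ be their largest and mean distances from $j$.

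Scan the clients by increasing $R_j$. Call $B_s$ \emph{primary} if it is disjoint from all earlier primary sets. Call a primary set $B_s$ \emph{isolated} if $R_s\le\varepsilon gR_j$ for every $B_j\ne B_s$ that meets it. Move all pieces of each isolated set $B_s$ to the piece that is best for the clients with $B_j=B_s$, and open that vertex. The total cost of those clients does not increase, and any other client loses at most $2\varepsilon V_j$.

Multiply the masses of all other pieces by $1-\varepsilon'$, where $\varepsilon'=\varepsilon^2g^2/5$. We claim that a client $j$ whose set is not isolated has a piece outside $B_j$ within distance $(3+2/(\varepsilon g))R_j$, also after the merging.
\begin{itemize}
\item If $B_j$ is not a primary set, it meets a primary set $B_s$ with $R_s\le R_j$. Take a piece of $B_s\setminus B_j$.
\item If $B_j=B_s$ is primary, then $R_s\le R_j$, and $B_j$ meets some $B_\ell\ne B_j$ with $R_\ell<R_j/(\varepsilon g)$. Take a piece of $B_\ell\setminus B_j$. The merging moves it by at most $2\varepsilon gR_\ell\le2R_j$.
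\end{itemize}
That piece supplies the missing mass, which is at most $\varepsilon'$, at cost at most $\varepsilon V_j$.

Open one more arbitrary vertex, so that $O\ne\emptyset$. Split the unopened pieces into polynomially many atoms of mass at most $\eta$, so that each client's assignment uses whole atoms. Let $I_j$ consist of its assigned atoms within distance $b_j$. Now apply~\eqref{eq:init}.
\end{proof}

\begin{lemma}\label{lem:count}
Step 3 terminates with $|O|\le m+O_\varepsilon(1)$ and $\cD(O)\le1.7339\,(1+O(\varepsilon))\,\mathrm{LP}$.
\end{lemma}
\begin{proof}
Moves exist by Lemma~\ref{lem:move}. Each iteration satisfies $|\Delta N|\le\Theta$ and $\Delta\Phi+\lambda\Delta N\le0$. For a scaled opening, the second inequality follows from Lemma~\ref{lem:est}, which bounds $\Delta\Phi$ by $(\Theta/\Delta_z)\lambda(\Delta_z-1)\le\lambda\Theta$. Here $\lambda>0$, since we use $q=0$ otherwise.

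Thus $\Phi+c_0N^2/2$ increases by at most $c_0\Theta|\Delta N|/2$ per iteration. The number of unscaled openings equals $N$ plus the mass removed so far, so $\sum|\Delta N|\le N+2Y$. If $\Phi^0$ is the initial potential, then at all times
\[
\Phi+\tfrac12c_0N^2\le\Phi^0+\tfrac12c_0\Theta(N+2Y).
\]
It follows that $\Phi\le\Phi^0+\varepsilon\,\mathrm{LP}$ and $N=O_\varepsilon(\sqrt Y+1)$. There are at most $Y/\Theta\le\varepsilon'Y/2$ scaled openings. The total number of openings is therefore at most
\[
Y+O_\varepsilon(\sqrt Y+1)+\varepsilon'Y/2\le(1+\varepsilon')Y+O_\varepsilon(1).
\]
Each deletion removes an atom, so the loop ends. At that point every $y_j$ is zero and $\Phi=\cD(O)$.
\end{proof}

The reduction of Li and Svensson~\cite{ls} deletes candidate sites, whereas we need every client to remain available. The following variant of their argument deletes none.

\begin{lemma}\label{lem:surplus}
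Fix an integer $m'\ge1$ and $0<\varepsilon\le1/6$. Given $O$ with $|O|\le m+m'$, one can deterministically find, in polynomial time, a set $Q$ with $|Q|\le m$ and $\cD(Q)\le(1+12\varepsilon)\max\{\cD(O),\OPT\}$.
\end{lemma}
\begin{proof}
Let $Q^*$ be optimal and $V=\cD(O)+\OPT$. Repeatedly close the vertex whose closing is cheapest, until $m$ remain. If every closing costs at most $\varepsilon V/m'$, we are done. Otherwise, let $O'$ be the first set in which every closing costs more. The algorithm tries each intermediate set as $O'$. We have $|O'|>m$ and $\cD(O')+\OPT\le2V$.

For $u\in O'$ let $l_u=d(u,O'\setminus\{u\})$. Call $u$ \emph{loose} if $d(u,Q^*)\ge\varepsilon l_u$. Closing a loose vertex costs each of its clients $j$ at most $l_u\le(d(j,u)+d(j,Q^*))/\varepsilon$. So at most $2m'/\varepsilon^2$ vertices are loose. The open balls of radius $\varepsilon l_u$ around the other vertices are disjoint, and each contains some $u^*\in Q^*$. Hence the set $Q_0$ of remaining points of $Q^*$ also has size at most $2m'/\varepsilon^2$. Enumerate the loose set and $Q_0$.

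For $u$ not loose, let its \emph{core} consist of the clients at distance less than $l_u/3$ from $u$. The cores are disjoint. In $Q^*$, the core of $u$ is served by $Q_0\cup\{u^*\}$, because the other chosen points are at distance at least $(2/3-\varepsilon)l_u\ge(1/3+\varepsilon)l_u$ from it. Select the vertex in the ball of $u$ that, together with $Q_0$, serves this core most cheaply. Let $Q$ consist of $Q_0$ and the selected vertices.

No core costs more than it does in $Q^*$. A client outside the cores that is served by $u^*$ pays at least $l_u/6$ in $Q^*$, and it loses at most $2\varepsilon l_u$. Thus $\cD(Q)\le(1+12\varepsilon)\OPT$. We return the best feasible set found.
\end{proof}

\begin{theorem}\label{thm:main}
On every metric graph in which robots may occupy any vertex, the algorithm deterministically finds a configuration $Q$ of at most $m$ robots with
\[
\cD(Q)\le1.734\,\OPT .
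\]
It runs in time polynomial in the input size and $1/w_0$. It can be executed over any connected communication graph, with one robot storing the instance.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:count} and~\ref{lem:surplus} give the factor $1.7339(1+O(\varepsilon))$, which is at most $1.734$ for a small absolute constant $\varepsilon$. The running time is bounded in Section~\ref{sec:time}.
\end{proof}

For a continuous environment we use the discretization of~\cite{sas}. Let $\cS\subseteq\mathcal X$ be a finite set such that every point is within geodesic distance $\zeta$ of $\cS$. Give each sample the probability of the points nearest to it, and use the metric $f\circ d_{\mathcal X}$. We take this graph as the input.

\begin{corollary}\label{cor:cont}
For a sub-additive sensing function, the resulting configuration satisfies $\mathcal H(Q)\le1.734\,\mathcal H^*+4.47f(\zeta)$, where $\mathcal H^*$ is the optimal continuous cost.
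\end{corollary}
\begin{proof}
Moving every event to its sample changes a cost by at most $f(\zeta)$, and so does moving every robot to its sample. Hence $\mathcal H(Q)\le\cD(Q)+f(\zeta)$ and $\OPT\le\mathcal H^*+2f(\zeta)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Time Complexity}\label{sec:time}

The list of parameter pairs has constant size, and there are polynomially many atoms. By the proof of Lemma~\ref{lem:count}, Step 3 makes $O(m)$ openings and at most one deletion per atom. To find an admissible move, we try each deletion, each vertex with $q=0$, and each named atom. For a named atom, the best $q$ is obtained by minimizing one rational quadratic on $[0,1]$ for each atom.

After every move we round the masses down to a fixed polynomial number of bits. The total effect on $\Phi$ and $N$ can be made exponentially small, and it is absorbed by the slack in Lemma~\ref{lem:count}. Steps 2 and 4 are polynomial by Lemmas~\ref{lem:prep} and~\ref{lem:surplus}, although the exponents are large. The dependence on $1/w_0$ enters only through Fact~\ref{fact:grid}.

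Flooding the smallest identifier builds the spanning tree in $O(m)$ rounds. Each vertex record, edge record and destination then crosses fewer than $m$ links. All communication ends before the robots move, and each robot travels once.

\section{Conclusion}

We gave a deterministic $1.734$-approximation for coverage on metric graphs, polynomial in the input size and $1/w_0$. It improves the factor $5+\varepsilon$ of~\cite{sas} and lies below the threshold $1+2/\mathrm e$ for prescribed candidate sites. The margin below that threshold is about $0.0018$, and the algorithm is not intended for direct implementation. It remains open to find the best possible factor, and to obtain a factor below $1+2/\mathrm e$ when robots store only local information.

\end{document}
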